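# A Four-Thirds Law for the Wake-Tracking Accuracy of Large Planar Close Formations in Weak Turbulence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A UAV in close formation saves energy only while it stays beside the wake of its predecessor, and turbulence moves that wake. This paper determines, up to constant factors, the smallest peak wake-tracking error that a large formation can maintain with high probability. The model is a planar echelon whose wakes have a fixed age and drift passively in a frozen Gaussian wind. The wind has finite range and a spectrum no rougher than Kolmogorov's, cut off at the wingspan. The UAVs hold their streamwise slots and obey a lateral corridor and a heading limit. Let $\sigma$ be the turbulence intensity, $N$ the number of followers, and $X$ the length of a sufficiently long flight in turbulence scales. Suppose that $s=\sigma\sqrt{\log(NX)}$ is small. A rigid virtual structure then has a peak error of order $s$ wingspans. A leader-follower filter fed with wind measurements attains order $s^{4/3}$. Once the formation is wider than a constant times $s^{-2/3}$ turbulence scales, no causal controller attains a smaller order, even with centralized decisions, unlimited communication and unlimited turn rate. In smooth wind, the optimal order needs only the position of the preceding wake and the UAV's own slot, and the threshold width is sharp in order.

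## I. Introduction

The upwash that makes close formation flight worthwhile occupies a narrow region. By the estimate quoted by Zhang and Liu [1], a position error beyond a tenth of a wingspan forfeits over 30% of the drag reduction. For large groups, they place the UAVs on a rigid virtual structure and hold them there by bidirectional cooperation, on the grounds that errors grow along a leader-follower chain. The wake enters their analysis as a bounded force. In turbulent air the wake also moves, so a UAV that is exactly in its slot can miss it. A UAV that chases the wake, on the other hand, passes its displacement to the next one. How accurately can a large formation stay on its wakes, and how much can cooperation help?

Error growth in vehicle chains is usually studied as string stability. The classical limitations concern linear models with restricted information [2]–[4], and a recent result of this kind treats lateral errors in convoys [5]. Riehl et al. [6] designed a string stable controller for energy-saving aircraft and simulated ten aircraft in frozen turbulence. Extremum seeking has been used to track a moving vortex with one follower [7]. These works do not bound the accuracy available to an arbitrary controller.

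The closest mathematics comes from front propagation. A UAV must keep its distance from the wake along its wing, so perfect tracking makes successive tracks advance like a Huygens front. In a weakly random medium of strength $\sigma$, such a front develops caustics after a distance of order $\sigma^{-2/3}$ [8]. Its predicted speed-up has order $\sigma^{4/3}$ [9], [10]. The exponents below originate in that literature. Its fronts are uncontrolled and may have corners, whereas a formation must keep its tracks smooth and can spend its tolerance to do so. The issue is how much tolerance this takes.

This paper settles that issue for the planar, passive-wake model of Section III, for long flights and small $s=\sigma\sqrt{\log(NX)}$. There are three contributions, each holding with high probability.

1. A bank of first-order filters, run from leader to follower on wind measurements, keeps every error below $Cs^{4/3}$ wingspans (Theorem 1). The rigid virtual structure gives order $s$.
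2. In smooth wind, a weighted average of the slot and the wake position achieves the same order. Formations narrower than $cs^{-2/3}$ turbulence scales can track exactly (Theorem 2).
3. For formations wider than $Cs^{-2/3}$, no causal law that respects the corridor and heading limit keeps every error below $cs^{4/3}$ (Theorem 3). Bidirectional cooperation therefore gains at most a constant factor.

The third result is the main one. To my knowledge, it is the first limit on wake tracking in turbulence that covers nonlinear and centralized controllers. It concerns peak error, not average fuel use. Vertical motion, bank angle and the self-induced motion of wakes are not modeled. The proofs borrow the use of correctors from homogenization [11] and two standard Gaussian inequalities.

Section II collects the Gaussian estimates and Section III states the problem. Sections IV and V give the designs. Section VI proves the limit, and Section VII concludes.

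## II. Preliminaries

Points of the plane are written $z=(x,y)$, and $\mathbf e=(0,1)$. For a fixed $b\in(0,1]$, let $\tau^kF=F(\cdot+kb\mathbf e)$. Put $\|F\|_{C^1(Q)}=\sup_Q(|F|+|\nabla F|)$. A centered stationary Gaussian field is said to have *size $A$ at scale $r$* if its spectral density is at most

$$A^2r^2(1+r|\kappa|)^{-14}.\tag{1}$$

**Lemma 1.** *Let $G$ have size $A$ at scale $r\ge b$. Let either $F=G$ and $A_F=A$, or*

$$F=\sum_k b\,c_k\,\tau^kG,\qquad A_F=A\Big(rb\sum_kc_k^2\Big)^{1/2},$$

*for finitely many real numbers $c_k$. For every square $Q$ of side $r$, every $0\le j\le3$ and every $t\ge1$,*

$$\mathbb P\Big(\sup_Q|\nabla^jF|>CA_Fr^{-j}t\Big)\le e^{-t^2}.$$

*Proof.* We first show that $\mathbb E|\nabla^jF(0)|^2\le CA_F^2r^{-2j}$ for $j\le5$. For $F=G$, integrate (1). For the sum, the spectral density is multiplied by $b^2|\sum c_ke^{ikb\kappa_2}|^2$. The integral of this factor over each interval $|\kappa_2-2\pi l/b|\le\pi/b$, $l\in\mathbb Z$, is $2\pi b\sum c_k^2$. On that interval $r|\kappa_2|\ge|l|$. The second moment is therefore at most

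$$CA^2r^{2-2j}\,b\sum_kc_k^2\ \sum_l\int(1+r|\kappa_1|+|l|)^{-4}d\kappa_1\le CA_F^2r^{-2j}.$$

The embedding $H^2\subset C^0$, rescaled to $Q$, gives $\mathbb E\sup_Q|\nabla^jF|\le CA_Fr^{-j}$ for $j\le3$. By the Borell–TIS inequality [12], the supremum of a bounded centered Gaussian process with variances at most $v_0$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2v_0)}$. Apply this to each component with both signs. ∎

**Lemma 2.** *Let $\xi$ be a white noise, $h\in L^2$, and $\mathcal T$ a measurable set. Then*

$$\mathbb P(\xi\in\mathcal T)\ge e^{-\|h\|_2^2}\,\mathbb P(\xi+h\in\mathcal T)^2.$$

*Proof.* By the Cameron–Martin theorem [13], the law of $\xi+h$ has density $\exp(\langle h,\xi\rangle-\|h\|_2^2/2)$ with respect to that of $\xi$. Its second moment is $e^{\|h\|_2^2}$. Apply the Cauchy–Schwarz inequality. ∎

## III. Problem formulation

Consider an echelon, or one arm of a V, with leader $0$ and followers $1,\dots,N$ at a common altitude. The unit of length is the outer scale of the turbulence, and the unit of speed is the cruise speed. The optimal spanwise offset is $b\in(0,1]$, about one wingspan. The streamwise spacing is $\mu b$, where $\mu\ge2$ is fixed.

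The route is $0\le x\le X$. UAV $k$ passes abscissa $x$ at time $x+\mu kb$, at lateral position $Y_k(x)$. Its slot is $y=kb$, and its track $\Gamma_k$ is the graph of $Y_k$.

The wind is frozen. As in [6], a wake has a constant age, here $\mu b$, when the follower reaches it. Let $u$ be $\mu$ times the wind velocity, $v$ the lateral component of $u$, and $\Phi$ the time-$b$ flow of $u$. The wake centerline met by UAV $k+1$ is then $W_k=\Phi(\Gamma_k)$.

**Assumption 1.** The wind is $u=\sigma\,\varphi*\xi$, where $\xi$ is a vector white noise on the plane. The matrix kernel $\varphi$ is supported in the unit disc, and

$$|\widehat\varphi(\kappa)|\le B(1+|\kappa|)^{-4/3}(1+b|\kappa|)^{-6}.\tag{2}$$

Its second row $\varphi_2$ is normalized by

$$\|\bar\varphi\|_{L^2(\mathbb R)}=1,\qquad\bar\varphi(x)=\int\varphi_2(x,y)\,dy.\tag{3}$$

The first decay factor in (2) is that of the von Kármán spectrum on a plane, and smoother spectra are allowed. The second expresses that a wake responds to the wind averaged over its own width. Condition (3) says that $\sigma^2=\int\mathbb E[v(0,0)v(0,y)]\,dy$.

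Let $\mathbf n_k=(-Y_k',1)/\sqrt{1+Y_k'^2}$ be the spanwise direction of UAV $k$. The point at distance $b$ along its wing should lie on the preceding wake centerline. The tracking error, in units of $b$, is

$$e_k(x)=\frac1b\operatorname{dist}\big(q_k(x),W_{k-1}\big),\qquad q_k(x)=(x,Y_k(x))-b\,\mathbf n_k(x).\tag{4}$$

Fix an arbitrary constant $D\ge10$.

**Definition 1.** A flight is *$\varepsilon$-accurate* if, on $[0,X]$, every $Y_k$ is $C^1$ with $|Y_k-kb|\le D$ and $|Y_k'|\le1/2$, and $e_k\le\varepsilon$ for $k=1,\dots,N$.

At time $t$ the slots lie on the line $x+\mu y=t$. Let $\mathcal F_t$ be generated by the noise within distance $D$ of the half-plane $x+\mu y\le t$, together with any independent randomization.

**Definition 2.** UAV $k$ is *causal* if $Y_k(x)$ is $\mathcal F_{x+\mu kb}$-measurable for every $x$. A control law is causal if every UAV is.

A causal law may thus use the entire wind field behind the formation and a fixed distance ahead of it. No vehicle dynamics or communication constraints are imposed, so a lower bound for this class holds under any such constraints.

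Define

$$\Lambda=\log(NX),\qquad s=\sigma\sqrt\Lambda,\qquad\alpha=s^{2/3}.\tag{5}$$

**Assumption 2.** The flight is long and the turbulence is weak: $X\ge\max\{3,\sigma^{-2},b^{-1}\}$ and $s\le s_0$.

The positive constants $s_0,c,C$, and those in $O(\cdot)$, depend only on $B,\mu,D$. They do not depend on $b,\sigma,N,X$. Assumption 2 gives $X\ge\alpha^{-3}$, so $X$ and $\Lambda$ are large when $s_0$ is small.

In the designs below, a UAV takes its slot whenever its prescription is ill defined or would need the wind farther than $5$ from the slots already passed. This convention keeps the laws causal. It is not invoked during the flight on the high-probability events considered.

## IV. Cooperative motion planning

The planner follows recent wake displacements and forgets older ones. Each eddy size is given its own memory.

Fix a smooth radial probability density $\rho$ supported in the unit disc, and put $\rho_r=r^{-2}\rho(\cdot/r)$. Let $r_m=2^{-m}$, and choose $\bar m$ with $b\le r_{\bar m}<2b$. Define

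$$P_{-1}u=0,\qquad P_mu=\rho_{r_m}*u\quad(0\le m<\bar m),\qquad P_mu=u\quad(m\ge\bar m).$$

The components $u^m=(P_m-P_{m-1})u$, $0\le m\le\bar m$, sum to $u$. Their lateral parts are denoted $v^m$. Since $\widehat\rho$ decays rapidly and $1-\widehat\rho(\kappa)=O(|\kappa|^2)$, (2) shows that $u^m$ has size $C\sigma r_m^{1/3}$ at scale $r_m$. By Lemma 1, $u$ is almost surely $C^3$ with at most linear growth, so $\Phi$ is well defined.

The filter states are scalar fields passed from each UAV to its follower:

$$S_0^m=0,\qquad S^m_{k+1}=(1-\lambda_m)\big(S_k^m+b\,\tau^kv^m\big),\tag{6}$$

where

$$\lambda_m=\begin{cases}b\alpha r_m^{-4/3},&r_m\ge s^{6/5},\\1,&r_m<s^{6/5}.\end{cases}\tag{7}$$

In the first case $\lambda_m\le\alpha r_m^{-1/3}\le s^{4/15}\le1/2$. In the second case $S_k^m=0$, so the smallest eddies are ignored. Write $S_k^{\ge m}=\sum_{m'\ge m}S_k^{m'}$ and $S_k=S_k^{\ge0}$. The planned track is defined by

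$$Y_k(x)=kb+y_k(x),\qquad y_k(x)=S_k(x,y_k(x)),\qquad|y_k(x)|\le1.\tag{8}$$

This uses only the wind within distance $2$ of the points $(x,jb)$ with $j<k$. The law is causal, and its information travels downstream only.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/(NX)$ on which the following bounds hold in the disc $|z|\le10(X+N)$, for all $k\le N$ and $m\ge0$:*

$$|u|+b|\nabla u|\le Cs,\qquad|\nabla^ju^m|\le Csr_m^{1/3-j}\quad(j\le3),\tag{9}$$

$$|S_k^{\ge m}|+|\nabla S_k^{\ge m}|\le C\alpha r_m^{1/2},\qquad|\nabla^2S_k|\le Cs^{1/15},\tag{10}$$

$$\big|S_{k+1}^{\ge m}-S_k^{\ge m}-b\,\tau^k(v-P_{m-1}v)\big|\le Cb\alpha^2\big(r_m^{1/6}+s^{1/15}\big).\tag{11}$$

*Proof.* The squared weights in (6) sum to at most $1/\lambda_m$. For $r_m\ge s^{6/5}$, Lemma 1 therefore applies to $S_k^m$ with

$$A_F\le C\sigma r_m^{1/3}(r_mb/\lambda_m)^{1/2}=C\sigma\alpha^{-1/2}r_m^{3/2}.$$

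Cover the disc of twice the stated radius by squares of side $r_m$. Since $r_m\ge b\ge1/X$ for $m\le\bar m$, the total number of squares and indices is at most $(NX)^C$. Take $t=C\sqrt\Lambda$ in Lemma 1 and use a union bound. Because $s\alpha^{-1/2}=\alpha$, we obtain with the required probability

$$|\nabla^ju^m|\le Csr_m^{1/3-j},\qquad|\nabla^jS_k^m|\le C\alpha r_m^{3/2-j}\qquad(j\le3).$$

Summing geometric series gives (9) and (10), since $\alpha s^{-3/5}=s^{1/15}$.

For a scale with $r_m\ge s^{6/5}$,

$$|S_{k+1}^m-S_k^m-b\tau^kv^m|=\frac{\lambda_m}{1-\lambda_m}|S_{k+1}^m|\le Cb\alpha^2r_m^{1/6}.$$

The ignored scales contribute at most $Cbs\cdot s^{2/5}=Cb\alpha^2s^{1/15}$ in total. This proves (11). ∎

All points used below lie well inside this disc. On $\mathcal E$, (9) and Grönwall's inequality give there

$$|\Phi(z)-z|\le Cbs,\qquad|\Phi(z)-z-bu(z)|\le Cbs^2,\qquad|\nabla\Phi-I|\le Cs.\tag{12}$$

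**Theorem 1.** *Suppose Assumptions 1 and 2 hold. With probability at least $1-1/(NX)$, the causal leader-follower law (6)–(8) produces a $Cs^{4/3}$-accurate flight. On $[0,X]$ it satisfies*

$$|Y_k-kb|+|Y_k'|\le Cs^{2/3},\qquad|Y_k''|\le Cs^{1/15}.$$

*Proof.* Work on $\mathcal E$. By (10), the map $y\mapsto S_k(x,y)$ is a contraction of $[-1,1]$. Hence (8) has a unique solution, and implicit differentiation gives the displayed bounds.

Fix $x\in[0,X]$ and put $\zeta'=(x,y_{k+1}(x))$. The point $q_{k+1}(x)$ has abscissa $x+O(b\alpha)$ and ordinate

$$kb+S_{k+1}(\zeta')+O(b\alpha^2).$$

By (12) and continuity, $W_k$ contains a point with the same abscissa. Write it as $\Phi(\zeta+kb\mathbf e)$, where $\zeta=(\tilde x,y_k(\tilde x))$ and $|\tilde x-x|\le Cb\alpha$. By (8), (11) and (12), its ordinate is

$$kb+S_k(\zeta)+b\tau^kv(\zeta)+O(bs^2)=kb+S_{k+1}(\zeta)+O(b\alpha^2).$$

The ordinates of $\zeta'$ and $\zeta$ are $S_{k+1}(\zeta')$ and $S_k(\zeta)$. They differ by at most $C\alpha|\zeta'-\zeta|+Cbs$, so $|\zeta'-\zeta|\le Cb\alpha$. By (10), the two displayed ordinates differ by $O(b\alpha^2)$. Thus $e_{k+1}(x)\le C\alpha^2=Cs^{4/3}$. ∎

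The bound on $Y_k''$ shows that these tracks respect any fixed minimum turn radius once $s$ is small enough.

**Remark 1.** The rigid virtual structure $Y_k=kb$ has a peak error of order $s$. Indeed, on $\mathcal E$ its wakes have slope $O(s)$, and (12) gives $e_{k+1}(x)=|v(x,kb)|+O(s^2)\le Cs$. The slot lines contain at least $c(X+Nb)\ge c(NX)^{1/3}$ points at mutual distance $2$ or more. The values of $v$ there are independent Gaussians, with variance at least $\sigma^2/2$ by (3). Their maximum exceeds $cs$ with probability tending to one as $s\to0$.

## V. Wake-feedback formation control

When the wind has a single scale, the wake itself can carry the filter state. Let $Z_k(x)$ be the lateral position of $W_k$ at abscissa $x$, and consider

$$Y_0=0,\qquad Y_{k+1}=(1-\lambda)(Z_k+b)+\lambda\,(k+1)b,\qquad\lambda=b\alpha.\tag{13}$$

Each follower averages the position indicated by the wake and its slot in the virtual structure. It needs no communication. A second law is *exact following*, in which $Y_0=0$ and $\Gamma_{k+1}$ is the parallel curve at distance $b$ above $W_k$. Here and below, "above" refers to the $y$ direction.

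**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $|\widehat\varphi(\kappa)|\le B(1+|\kappa|)^{-8}$. Both laws are causal, and with probability at least $1-1/(NX)$:*

1. *the law (13) produces a $Cs^{4/3}$-accurate flight;*
2. *if $Nb\le cs^{-2/3}$, exact following produces a $0$-accurate flight.*

*In both cases $|Y_k''|\le Cs^{2/3}$ on $[0,X]$.*

*Proof.* Now $u$ itself has size $C\sigma$ at scale $1$. Use the single filter $S_0=0$, $S_{k+1}=(1-\lambda)(S_k+b\tau^kv)$. The proof of Lemma 3 gives, with the stated probability, $\|u\|_{C^3}\le Cs$ and $\|S_k\|_{C^3}\le C\alpha$ on the disc. Consequently $\|\Phi-\mathrm{id}-bu\|_{C^2}\le Cb^2s^2$.

Put $y_k=Y_k-kb$ and

$$J_k=(y_k,y_k',y_k''),\quad\mathbf v_k(x)=(v,v_x,v_{xx})(x,kb),\quad\mathbf S_k(x)=(S_k,\partial_xS_k,\partial_x^2S_k)(x,0).$$

We prove by induction that $|J_k|\le K\alpha$ for a constant $K$. Each step below moves abscissas by less than $b$. It therefore suffices to start on $[-N-2,X+N+2]$ and shorten the interval by $b$ at each end per step. For the same reason, $Y_{k+1}(x)$ uses $Y_k$ only up to $x+b$, which gives causality.

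The flow takes the point of $\Gamma_k$ at $x$ to a point of $W_k$ at $\tilde x=x+O(bs)$. Differentiating the image curve twice shows that $\tilde J=(Z_k-kb,Z_k',Z_k'')(\tilde x)$ satisfies

$$\tilde J=J_k(x)+b\mathbf v_k(x)+O\big(bs|J_k(x)|+bs^2\big).\tag{14}$$

Once $Ks\le\alpha$, the remainder is $O(b\alpha^2)$ with a constant independent of $K$. Let $\Delta_k=\sup|J_k-\mathbf S_k|$, so that $\Delta_0=0$.

For (13), $J_{k+1}(\tilde x)=(1-\lambda)\tilde J$. Since $\mathbf S_{k+1}$ is $C\alpha$-Lipschitz, (14) yields

$$\Delta_{k+1}\le(1-b\alpha)\Delta_k+Cb\alpha^2.$$

Hence $\Delta_k\le C\alpha$, which closes the induction for large $K$. The point $q_{k+1}(x)$ has abscissa $x+O(b\alpha)$ and ordinate $Z_k(x)+O(b\alpha^2)$. As $|Z_k'|\le C\alpha$, the error is $O(\alpha^2)$.

For exact following, passing to the parallel curve moves the abscissa by $O(b|\tilde J|)$. It changes the ordinate relative to the slot by $O(b|\tilde J|^2)$, preserves the slope, and replaces the curvature $\chi$ by $\chi/(1-b\chi)$. Thus the new track is a $C^2$ graph. Since $\mathbf S_{k+1}-\mathbf S_k-b\mathbf v_k=O(b\alpha^2)$, we get

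$$\Delta_{k+1}\le\Delta_k+C(1+K)^2b\alpha^2.$$

Choose $K$ with $|\mathbf S_k|\le(K-1)\alpha$. If $Nb\le c/\alpha$ with $c$ small, then $\Delta_k\le\alpha$ and the induction closes. Parallel curves have common normals, so $q_{k+1}(x)\in W_k$ and the error is zero. ∎

**Remark 2.** The exponent can be read from (13). With a memory of width $T=b/\lambda$, the tracks deviate by about $s\sqrt T$ in position and heading. The pull toward the slots causes an error of about $s/\sqrt T$. The tilt of the wing causes an error of about $s^2T$, which a linearized model omits. The two balance at $T=s^{-2/3}$. The next section proves that no other design improves on this balance.

## VI. Performance limit analysis

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $Nb\ge Cs^{-2/3}$. For every causal control law,*

$$\mathbb P\big(\text{the flight is }cs^{4/3}\text{-accurate}\big)\le\frac2{NX}.$$

*If also $Nb\le X$, the conclusion holds even when only the leader is causal and all followers know the entire wind field in advance.*

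The proof identifies a wind pattern that presses a valley into successive tracks. Accurate tracking forces the valley both to persist and to fill in, which is impossible. This pattern is then shown to occur, with high probability, where the controller cannot have seen it in time.

### A. Geometry of accurate flight

In an accurate flight on $\mathcal E$, (12) shows that near the formation, for $1\le x\le X-1$, the wake $W_k$ is a graph of slope at most $3/5$. Also, $\Phi$ maps vertical segments to nearly vertical curves with the same orientation. It therefore maps points on or below $\Gamma_k$ to points on or below $W_k$.

**Lemma 4.** *Suppose $\mathcal E$ holds and the flight is $\varepsilon$-accurate, with $\varepsilon\le1/10$. Every $P\in W_k$ near the formation with abscissa in $[10,X-10]$, $k<N$, lies below $\Gamma_{k+1}$, and*

$$|\operatorname{dist}(P,\Gamma_{k+1})-b|\le2\varepsilon b.$$

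*Consequently, a disc of radius $(1-2\varepsilon)b$ centered at or directly below $P$ lies on or below $\Gamma_{k+1}$.*

*Proof.* The curve $q_{k+1}$ is continuous, so one of its points has the same abscissa as $P$. By (4) and the slope bound on $W_k$, that point is within $2\varepsilon b$ of $P$. Because $|Y_{k+1}'|\le1/2$, it lies at least $b/2$ below $\Gamma_{k+1}$. Hence $P$ is below $\Gamma_{k+1}$, at a distance $d\le2b$.

Let $p$ be a nearest point of $\Gamma_{k+1}$, with upward normal $\mathbf n$. Then $P=p-d\mathbf n$. The direction $\mathbf n$ makes an angle of at least $90^\circ-\arctan\frac12-\arctan\frac35>30^\circ$ with every chord of the wake. Therefore

$$\varepsilon b\ge\operatorname{dist}(p-b\mathbf n,W_k)\ge|b-d|/2.$$

The open disc of radius $(1-2\varepsilon)b$ about $P$ thus misses $\Gamma_{k+1}$ and lies below it. So do its downward translates. ∎

### B. A wind pattern that no controller can absorb

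Let $f$ be a $C^1$ function of $x$, supported in $[-3,3]$, with $f(0)\le-1/2$ and $|f'|\le C_f$. For parameters $R\ge6$, $M\ge2$ and $a>0$, put

$$Q=[-R-3,R+3]^2,\quad n=\Big\lceil\frac1{ab}\Big\rceil,\quad T=\frac1{M^2a},\quad\theta_k=\min\Big\{1,\frac{kb}T\Big\}.$$

Given a point $z_0$, write $V_k(\zeta)=v(z_0+kb\mathbf e+\zeta)$.

**Definition 3.** The wind has a *trap* at $z_0$ if there are functions $G_0,\dots,G_n$ with $\|G_k\|_{C^1(Q)}\le a$ such that, on $Q$ and for $k<n$,

$$\big|bV_k-(G_{k+1}-G_k)-Ma(\theta_{k+1}-\theta_k)f\big|\le ba^2.\tag{15}$$

**Lemma 5.** *There are $R$ and $M$, depending only on $C_f$ and the standing constants, with the following property when $a$ and $s/a$ are sufficiently small. Suppose $\mathcal E$ holds and the flight is $a^2$-accurate. Let $j+n\le N$ and $x_0\in[X/4,3X/4]$, and suppose*

$$Y_j(x)\ge Y_j(x_0)-a\qquad\text{for }|x-x_0|\le R+3.\tag{16}$$

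*Then the wind has no trap at $z_0=(x_0,Y_j(x_0))$.*

*Proof.* Suppose there is a trap. Describe UAV $j+k$ in the coordinates $\zeta=z-z_0-kb\mathbf e$. Let $\eta_k$ be its track function and $\Phi_k$ the flow map in these coordinates. A *chain* is a sequence

$$\zeta_{k+1}=\Phi_k(\zeta_k)+\delta_k.$$

In the original coordinates, each step is a drift followed by the jump $b\mathbf e+\delta_k$.

Put $\omega_k=\zeta_k^y-G_k(\zeta_k)$. If $\zeta_k,\zeta_{k+1}\in Q$, then (12), (15) and $|\nabla G_{k+1}|\le a$ give

$$\omega_{k+1}-\omega_k=\delta_k^y+Ma(\theta_{k+1}-\theta_k)f(\zeta_k^x)+O\big(ba^2+a|\delta_k|\big).\tag{17}$$

All constants in this proof are independent of $R$ and $M$. Note that $1/a\le nb\le2/a$.

*Step 1: the valley fills in.* Prescribe abscissas $\zeta_k^x\in[-R-3,R+3]$ whose increments $d_k$ satisfy $|d_k|\le CRab$. Start at ordinate $-a$, which is on or below the first track by (16). Choose $\delta_k^x$ to reach the next prescribed abscissa, and put

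$$\delta_k^y=\sqrt{(1-2a^2)^2b^2-(\delta_k^x)^2}-b.$$

Each jump has length $(1-2a^2)b$. By Lemma 4, the chain stays on or below the tracks. Moreover,

$$|\delta_k^x|\le|d_k|+Cbs,\qquad|\delta_k^y|+a|\delta_k|\le C(ba^2+d_k^2/b).$$

Suppose $|\zeta_k^x|\ge3$ whenever $kb<T$. The term containing $f$ in (17) then vanishes, and summation gives

$$|\zeta_k^y|\le Ca+C\sum_id_i^2/b.$$

This bound is at most $CR^2a$, so for small $a$ it also shows inductively that the chain stays in $Q$.

Taking constant abscissas yields

$$\eta_k(x)\ge-C_1a\qquad(3\le|x|\le R+3,\ k\le n).\tag{18}$$

Alternatively, stay at abscissa $3$ for the first $\lceil n/2\rceil$ steps, which include all steps with $kb<T$, and then move uniformly to $x$. This yields

$$\eta_n(x)\ge-C_2R^2a\qquad(|x|\le R+3).\tag{19}$$

*Step 2: the valley persists.* Start at $\zeta_0=0$. After each drift, jump to a nearest point of the next track. This chain lies on the tracks. Lemma 4 gives $|b\mathbf e+\delta_k|\le(1+2a^2)b$, and squaring gives

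$$\delta_k^y\le3a^2b-\frac{|\delta_k|^2}{2b}.\tag{20}$$

Let $\nu$ be the first index $k\le n$ with $|\zeta_k|>R$, or $n$ if there is none. Each step has length at most $3$, so $\zeta_0,\dots,\zeta_\nu\in Q$. Put $I=\sum_{k<\nu}|\delta_k|^2/b$. By the Cauchy–Schwarz inequality,

$$|\zeta_k|\le\sqrt{kbI}+Cskb\quad(k\le\nu),\qquad a\sum_{k<\nu}|\delta_k|\le\sqrt{2aI}.\tag{21}$$

If $\theta_{k+1}\ne\theta_k$, then $kb<1/(M^2a)$, and (21) gives $Ma|\zeta_k|\le\sqrt{aI}+Ca$. Since $f(x)\le-\frac12+C_f|x|$, the terms containing $f$ in (17) sum to at most

$$-\tfrac12\theta_\nu Ma+C\sqrt{aI}+Ca.$$

Sum (17), use (20), and absorb $C\sqrt{aI}$ into $I/4+Ca$. The result is

$$\zeta_\nu^y\le C_3a-\tfrac14I-\tfrac12\theta_\nu Ma.\tag{22}$$

*Step 3: contradiction.* Suppose first that $|\zeta_\nu|>R$. If $|\zeta_\nu^x|\le3$, then (18), the slope bound and (22) give $|\zeta_\nu^y|\le4$, so $|\zeta_\nu|\le5<R$. Hence $|\zeta_\nu^x|>3$, and (18) gives $\zeta_\nu^y\ge-C_1a$. For small $s/a$, (21) gives $I\ge(R-1)^2a/2$. Then (22) implies $(R-1)^2\le8(C_1+C_3)$. Fix $R$ so large that this is false.

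It follows that $\nu=n$ and $\theta_\nu=1$. Now (19) and (22) imply $M\le2(C_2R^2+C_3)$. Fix $M$ larger than this. ∎

### C. Probability of a trap

Define $h_0(x)=-\bar\varphi(-x)^{\mathsf T}$ and $f_0=\bar\varphi*h_0$. The function $f_0$ is supported in $[-2,2]$, and $f_0(0)=-1$ by (3). Its Fourier transform is $-|\widehat\varphi_2(\kappa_1,0)|^2=O((1+|\kappa_1|)^{-8/3})$. Hence $f_0$ is $C^1$, with $|f_0'|\le C_f$ for a constant $C_f$.

The remaining constants are fixed in the following order.

1. Take $R$ and $M$ from Lemma 5, and put $y_*=3(R+D+5)$.
2. Choose $c_0>0$ with $M^4c_0^3\le1/20$, and put $a=c_0\alpha$.
3. Choose $m_0\ge1$ so large that $C_fr_{m_0-1}\le1/2$, the first bound in (10) is at most $a/3$, and the bound in (11) is at most $ba^2$ for small $s$, both with $m=m_0$.
4. Choose $s_0$ last. Both $a$ and $s/a$ tend to zero with $s$.

Let $f=P_{m_0-1}f_0$, where $f_0$ is viewed as a function on the plane that does not depend on $y$. This $f$ has the properties required in Section VI-B.

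**Lemma 6.** *Let $z_0=(x_0,y_0)$ be deterministic, with $x_0\in[0,X]$, $|y_0-jb|\le D$ and $j+n\le N$. There is an event $\mathcal T(z_0)$ such that:*

1. *it depends only on the noise within distance $2$ of $z_0+Q+[y_*,nb]\,\mathbf e$;*
2. *on $\mathcal T(z_0)\cap\mathcal E$, the wind has a trap at $z_0$;*
3. *its probability is at least $p_*=\frac14(NX)^{-1/20}$.*

*Proof.* Let $v^\flat=P_{m_0-1}v$, $V_i^\flat(\zeta)=v^\flat(z_0+ib\mathbf e+\zeta)$ and $k_0=\lceil y_*/b\rceil$. Define

$$U_k=\sum_{k_0\le i<k}bV_i^\flat,\qquad\mathcal T(z_0)=\Big\{\max_{k\le n}\|U_k-Ma\theta_kf\|_{C^1(Q)}\le a/3\Big\}.$$

The kernel of $v^\flat$ is supported in a disc of radius $2$, which proves the first claim.

For the second claim, take

$$G_k(\zeta)=\sum_{i<k}bV_i^\flat(\zeta)-Ma\theta_kf(\zeta^x)+S_{j+k}^{\ge m_0}(z_0-jb\mathbf e+\zeta).$$

By (9), the terms with $i<k_0$ have total $C^1$ norm at most $Cs\le a/3$. Thus $\|G_k\|_{C^1(Q)}\le a$. Condition (15) follows from (11) and the choice of $m_0$.

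For the third claim, we first show that the sums $U_k$ are usually small. By Lemma 1, applied to the at most $m_0$ components of $v^\flat$, the $C^1(Q)$ norm of a sum of $l$ consecutive terms has $L^4$ norm at most $C\sigma\sqrt{lb}$. Enlarge the index range to a power of two. Every partial sum is a sum of at most one dyadic block from each level, and level $i$ has $2^i$ blocks. Therefore

$$\Big\|\max_k\|U_k\|_{C^1(Q)}\Big\|_{L^4}\le C\sum_{i\ge0}2^{i/4}\sigma\sqrt{nb\,2^{-i}}\le\frac{C\sigma}{\sqrt a}\le\frac{Ca}{\sqrt\Lambda}.$$

Since $\Lambda$ is large, this maximum is at most $a/4$ with probability at least $1/2$.

Now put $\gamma=Ma/T=M^3a^2$, and shift the noise by

$$h(z_0+(x,y))=\frac\gamma\sigma\,h_0(x)\,\mathbf 1_{[0,T]}(y).$$

Then $\|h\|_2^2=M^4a^3/\sigma^2=M^4c_0^3\Lambda\le\Lambda/20$.

The shift adds exactly $\gamma f\,\mathbf 1_{[0,T]}(ib)$ to $V_i^\flat$ on $Q$, except when $ib$ is within $R+5$ of $0$ or $T$. There are $O(1/b)$ exceptional indices. For these it adds $O(\gamma)$ in $C^1(Q)$, because the kernel of $v^\flat/\sigma$ has compact support and bounded $H^1$ norm. As $k_0b=O(1)$, the shift adds $Ma\theta_kf+O(\gamma)$ to $U_k$, uniformly in $k$.

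The remainder $O(\gamma)=O(a^2)$ is less than $a/12$ for small $s$. Hence $\xi+h\in\mathcal T(z_0)$ with probability at least $1/2$, and Lemma 2 completes the proof. ∎

### D. Proof of Theorem 3

We bound the probability of an $a^2$-accurate flight, where $a^2=c_0^2s^{4/3}$. The width assumption is taken to be $Nb\ge4/a$, so that $n\le N/2$.

A *trial* consists of an index $j\le N/2$ and an interval $J$ of length $C_4/a$ whose left end $x_1$ lies in $[X/4,X/2]$. Its start time is $t_1=x_1+\mu jb$. Since $X\ge\alpha^{-3}$, we have $J\subset[X/4,3X/4]$.

Call $x\in J\cap a\mathbb Z$ a *base point* if $|Y_j(x)-jb|\le D$ and

$$Y_j(x')\ge Y_j(x)-a/2\qquad\text{for all }x'\in a\mathbb Z\text{ with }|x'-x|\le R+4.$$

An accurate flight has a base point if $C_4$ is large. To find one, start at a grid point near the middle of $J$. Whenever the inequality fails, move to a grid point that violates it. Each move has length at most $R+4$ and lowers $Y_j$ by more than $a/2$, so there are at most $4D/a$ moves. By the slope bound, every base point of an accurate flight satisfies (16).

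Call the trial *fatal* if it has no base point, or if $\mathcal T(z_0)$ occurs for $z_0=(x_0,Y_j(x_0))$, where $x_0$ is the first base point. By Lemmas 5 and 6, an $a^2$-accurate flight on $\mathcal E$ has no fatal trial.

Fix a grid point $x$ and put $t=x+R+4+\mu jb$. By causality of UAV $j$, the event $\{x_0=x\}$ and the value of $z_0$ on it are $\mathcal F_t$-measurable. The noise that determines $\mathcal T(z_0)$ lies at points $(x',y')$ with

$$x'+\mu y'\ge x-R-5+\mu(jb-D+y_*-R-5)>t+D\sqrt{1+\mu^2}.$$

This noise is independent of $\mathcal F_t$. Conditioning on $\mathcal F_t$ and summing over $x$ gives

$$\mathbb P(\text{the trial is fatal}\mid\mathcal F_{t_1})\ge p_*.\tag{23}$$

Because $|J|+nb=O(1/a)$, the outcome of the trial is $\mathcal F_{t_1+C/a}$-measurable.

The available start times fill an interval of length at least $(X+Nb)/4$. We can therefore schedule at least $ca(X+Nb)$ trials, each decided before the next starts. Assumption 2 gives $\alpha\ge X^{-1/3}$ and $NX\le(X+Nb)^3$, so their number is at least $c(NX)^{2/9}$. By (23) and Lemma 3,

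$$\mathbb P(\text{the flight is }a^2\text{-accurate})\le\frac1{NX}+\exp\big(-c(NX)^{2/9-1/20}\big)\le\frac2{NX}.$$

If $Nb\le X$, the trials with $j=0$ already number at least $caX\ge ca(X+Nb)/2$. Lemma 5 is deterministic, so only the causality of the leader is then used. ∎

**Remark 3.** For a prescribed tolerance $\varepsilon$, and within the hypotheses of Theorem 3, the largest admissible turbulence intensity has order $\varepsilon^{3/4}/\sqrt{\log(NX)}$. For the rigid virtual structure it has order $\varepsilon/\sqrt{\log(NX)}$.

## VII. Conclusions

For a wide planar echelon with passively drifting wakes, on a long flight through weak Gaussian turbulence satisfying Assumption 1, the best peak wake-tracking error has order $(\sigma^2\log(NX))^{2/3}$. The limit comes from the geometry of successive tracks, so faster turning and richer communication do not remove it. A leader-follower filter attains it, while a rigid virtual structure does not. In smooth wind, the optimal order is reached by following the wake with a weak pull toward the virtual structure, and exact tracking is possible up to a width of order $s^{-2/3}$. The constants have not been optimized. Their numerical values, the corresponding limit for average fuel use, and the effects of bank angle and vertical wake motion remain open.
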